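# A sharp velocity growth threshold for finite dimensional bias observers on compact Lie groups with noisy state measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shanbhag and Chang estimate a constant velocity bias on a matrix Lie group when the trajectory and the velocity are bounded. We determine how far the velocity bound can be relaxed when the state measurement contains bounded noise of finite energy and the velocity measurement is exact apart from the bias. Let the velocity be $O(M(t))$ for a known nondecreasing function $M\ge1$. If $\int_0^\infty M^{-2}dt=\infty$, their observer with rescheduled gains recovers the bias along every bounded trajectory. If the integral is finite and the group is compact, connected and nonabelian, then no continuous deterministic observer of any finite dimension recovers the bias from all measurements that determine it uniquely. An infinite dimensional estimator does. The same threshold for finite dimensional observers holds on $\mathrm{SE}(3)$.

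**Keywords:** Continuous time observer, Lie groups, lower bound

## 1 Introduction

An observer compresses the history of the measurements into finitely many states. It can therefore fail for two reasons: the measurements may not contain the required information, or the information may not fit into the states. We study both limits for the estimation of a velocity bias on a Lie group.

The authors in [1] design locally exponentially convergent bias observers on the group itself, and the authors in [2] obtain global convergence on $\mathrm{SE}(3)$ with a hybrid observer. The author in [3] obtains a continuous global observer in the ambient matrix space, given a bound on the velocity. The authors in [4] need only the existence of such a bound. Their constant gain observer avoids the dimension of a Riccati equation, and they suggest removing the velocity bound as a next step. The more recent Kalman-like design in [5] is semi-globally stable when biases are estimated.

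Without noise, the bias can be computed by differentiating the state measurement, whatever the velocity. We therefore add bounded noise of finite energy to that measurement. We call an observer *complete* if its bias estimate converges to the bias whenever the measurements determine the bias uniquely. No rate of convergence is required.

For velocities of size $O(M(t))$, we prove that a compact connected group admits a complete continuous observer of finite dimension if and only if

$$
\text{the group is abelian}\qquad\text{or}\qquad\int_0^\infty\frac{dt}{M(t)^2}=\infty .
$$

For instance, on $\mathrm{SO}(3)$ the twelve states of [4] suffice for velocities of size $O(t^{1/2})$. For velocities of size $O(t^\alpha)$ with $\alpha>1/2$, no number of states suffices. In particular, a Riccati equation does not help.

The closest lower bounds that we know are of two kinds. The authors in [6] show that certain conditional statistics have no exact finite dimensional filter, whereas we ask only for the correct limit. The authors in [7, 8] prove quadratic memory bounds for streaming and exact regression problems. In linear regression, however, least squares has a fixed finite dimension and is consistent under minimal excitation [9]. Our obstruction comes from the noncommutativity of the group.

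The proof borrows three ideas. Shaping the dependence of a rotation on a parameter by Lie brackets comes from ensemble control and dynamical error correction [10, 11]. Lemma 3 adapts the locking sequence argument of [12]. The use of antipodal points against continuous encodings appears in [13].

## 2 Preliminaries

We write $\langle A,B\rangle=\operatorname{trace}(A^TB)$ and use the Frobenius norm $\|\cdot\|$. Let $G\subset\mathbb R^{n\times n}$ be a matrix Lie group of dimension $d$ with Lie algebra $\mathfrak g$. The orthogonal projection onto $\mathfrak g$ is $\pi_{\mathfrak g}$, and $\operatorname{Ad}_gv=gvg^{-1}$. A compact connected group is taken inside $\mathrm{SO}(n)$, which is possible after a change of basis. The letters $c$ and $C$ denote positive constants that may change from line to line.

Consider the system and measurements

$$
\dot g=g\xi,\qquad A_m=Fg+N,\qquad \xi_m=\xi+b. \tag{1}
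$$

Here $F$ is a known invertible matrix, $b\in\mathfrak g$ is constant, and $N$ is noise. All signals are piecewise continuous. Fix a nondecreasing $C^1$ function $M:[0,\infty)\to[1,\infty)$.

**Assumption 1.** The ratio $\|\xi(t)\|/M(t)$ is bounded.

**Assumption 2.** The matrices $g(t)$ and $g(t)^{-1}$ are bounded.

**Assumption 3.** The noise $N$ is bounded and belongs to $L^2[0,\infty)$.

None of these bounds is known to the observer. The setting of [4] is $M\equiv1$ and $N\equiv0$. Assumption 2 is automatic on a compact group.

A *record* is a pair of signals $(A_m,\xi_m)$. An *explanation* of a record on $[0,\infty)$ is a pair $(g(\cdot),b)$ for which (1) and Assumptions 1–3 hold. The record *determines* $b$ if it has an explanation and all its explanations have bias $b$.

An *observer of order $m$* is a system

$$
\dot z=f(t,z,A_m,\xi_m),\qquad \bar b=\varphi(t,z,A_m,\xi_m),\qquad z(0)=z_0\in\mathbb R^m, \tag{2}
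$$

where $f$ is continuous and locally Lipschitz in $z$, and solutions do not escape in finite time. The map $\varphi$ is arbitrary, and the designer chooses $z_0$. An estimator is *complete* if $\bar b(t)\to b$ on every record that determines a bias $b$.

Besides Sard's theorem, we use the following classical results.

- **Borsuk–Ulam.** A continuous map from a sphere of dimension at least $m$ to $\mathbb R^m$ takes the same value at some pair of antipodal points.
- **Burnside.** The operators of an irreducible finite dimensional complex representation span all operators on the representation space.
- **Chow.** If a subspace generates the Lie algebra of a connected Lie group, then every group element is a finite product of exponentials of elements of that subspace.

## 3 Proposed Observer

For constants $k_1,k_2>0$, consider

$$
\begin{aligned}
\dot{\bar A}&=A_m(\xi_m-\bar b)+k_1M(t)(A_m-\bar A),\\
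\dot{\bar b}&=-\frac{k_2}{M(t)}\,\pi_{\mathfrak g}\big(A_m^T(A_m-\bar A)\big).
\end{aligned}\tag{3}
$$

This observer has order $n^2+d$. For $M\equiv1$ it is the observer of [4].

**Theorem 1.** *Let $A=Fg$, $E_A=A-\bar A$ and $E_b=b-\bar b$. Suppose that Assumptions 1–3 hold and $\int_0^\infty M^{-2}=\infty$. Then $E_b(t)\to0$ and $E_A\in L^2$ for every initial state of (3). In particular, (3) is complete. If $N\equiv0$, then $\|E_A\|^2/M+\|E_b\|^2=O\big(\exp(-c\int_0^tM^{-2})\big)$.*

*Proof.* The error system is

$$
\dot E_A=-k_1ME_A-A_mE_b+Mr_1,\qquad
\dot E_b=\frac{k_2}{M}\pi_{\mathfrak g}(A_m^TE_A)+\frac{r_2}{M},
$$

where $r_1=-N\xi/M-k_1N$ and $r_2=k_2\pi_{\mathfrak g}(A_m^TN)$. Both have norm at most $C\|N\|$. Put $\alpha=\|E_A\|$ and $\beta=\|E_b\|/M$, and define

$$
V_0=\frac{k_2}{2M}\|E_A\|^2+\frac12\|E_b\|^2,\qquad W=\frac{\langle E_A,AE_b\rangle}{M^2}.
$$

Then $|W|\le CM^{-3/2}V_0$. The cross terms in $\dot V_0$ cancel as in [4]. Since $\dot M\ge0$,

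$$
\dot V_0\le-k_1k_2\alpha^2+C(\alpha+\beta)\|N\|.
$$

Assumption 2 gives $\|AE_b\|\ge\ell\|E_b\|$ for some $\ell>0$, and Assumption 1 gives $\|\dot A\|\le CM$. Differentiating $W$ and applying Young's inequality,

$$
\begin{aligned}
\dot W&\le-\ell^2\beta^2+C\big(\alpha\beta+\alpha^2+(\alpha+\beta+\beta^2)\|N\|\big)+C\dot MM^{-5/2}V_0\\
&\le-\tfrac12\ell^2\beta^2+C\alpha^2+C\|N\|^2+C\omega V_0,
\end{aligned}
$$

where $\omega=\|N\|^2+\dot MM^{-5/2}$ is integrable.

For small $\varepsilon>0$, the function $V=V_0+\varepsilon W$ lies between $V_0/2$ and $2V_0$, and

$$
\dot V\le-c(\alpha^2+\beta^2)+C\omega V+C\|N\|^2. \tag{4}
$$

Since $\alpha^2+\beta^2\ge cV/M^2$, Gronwall's inequality gives

$$
V(t)\le Ce^{-c\int_0^tM^{-2}}V(0)+C\int_0^te^{-c\int_\theta^tM^{-2}}\|N(\theta)\|^2d\theta .
$$

The right side tends to zero by dominated convergence, and it gives the stated rate when $N\equiv0$. Integrating (4) shows that $\alpha\in L^2$. ∎

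On compact groups, two further constructions work for every $M$.

**Proposition 1.** *Let $G$ be compact and connected.*

*(a) There is a complete estimator, with unrestricted memory, whose output at time $t$ depends continuously on the record on $[0,t]$ in the $L^2$ norm.*

*(b) If $G$ is abelian, there is a complete observer of order $2n^2+d$.*

*Proof.* For $v\in\mathfrak g$, let $\dot h_v=h_v(\xi_m-v)$ with $h_v(0)=I$.

(a) Define

$$
J_t(a,v)=\|v\|^2+\int_0^t\|A_m-Fah_v\|^2,\qquad \Lambda_t(v)=\min_{a\in G}J_t(a,v).
$$

Let $\bar b(t)$ be the centroid of the weight $\max\{0,\,1+\min\Lambda_t-\Lambda_t(v)\}$ on $\mathfrak g$. The function $\Lambda_t(v)\ge\|v\|^2$ is jointly continuous in $v$ and the record, so the centroid is well defined and continuous in the record.

Suppose that the record determines $b$. Then $\Lambda=\sup_t\Lambda_t(b)$ is finite. The sets $\{J_t\le\Lambda+1\}$ are compact and nested. Every point $(a,v)$ in their intersection gives an explanation, so it has $v=b$. Their projections to $\mathfrak g$ therefore shrink to $\{b\}$. These projections contain the support of the weight, so $\bar b(t)\to b$.

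(b) Here $A_mh_0^T=Fg(0)e^{-tb}+Nh_0^T$. Thus $(A_mh_0^T,0)$ is a record with constant velocity $-b$ and bias $b$. Apply (3) to it with $M\equiv1$. ∎

## 4 Lower Bound

**Theorem 2.** *Let $G$ be compact, connected and nonabelian, and let $\int_0^\infty M^{-2}<\infty$.*

*(a) Some record has explanations with two different biases.*

*(b) No observer (2) of any finite order is complete.*

Together with Theorem 1 and Proposition 1(b), this proves the equivalence stated in the introduction.

The idea behind (b) is as follows. The rotation obtained by integrating $\xi_m-v$ is a function of the candidate bias $v$. Short loops allow us to prescribe arbitrarily many Taylor coefficients of this function, so an observer of order $m$ must confuse two loops. We repeat this to build two records that the observer cannot tell apart. The first determines the bias $0$, while the second keeps the estimate away from $0$.

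We take $F=I$, since $F$ can be absorbed into (2). Fix a simple ideal $\mathfrak g_1\subset\mathfrak g$, the corresponding compact connected subgroup $G_1$, and a unit vector $u\in\mathfrak g_1$. The operators $\operatorname{Ad}_g$ with $g\in G_1$ act as the identity on $\mathfrak g_1^\perp\subset\mathfrak g$.

### 4.1 Loops with prescribed Taylor coefficients

A *loop* is a smooth map $\gamma:[0,1]\to G_1$ that equals $I$ near both endpoints. Its *mean* is the operator $\mu(\gamma)=\int_0^1\operatorname{Ad}_{\gamma(t)}dt$ on $\mathfrak g$. Its *transition* is $H_\gamma(s)=h(1)$, where

$$
\dot h=h(\gamma^{-1}\dot\gamma-su),\qquad h(0)=I .
$$

The matrix $X=h\gamma^{-1}$ satisfies

$$
\dot X=-sX\operatorname{Ad}_\gamma u. \tag{5}
$$

Hence $H_\gamma$ is an entire function of $s$, with

$$
H_\gamma(s)=I-s\mu(\gamma)u+O(s^2),\qquad \|H_\gamma(s)-I\|\le e^{|s|}-1.
$$

Running the loop in time $\tau$ changes its transition to $H_\gamma(\tau s)$. Concatenating loops multiplies their transitions.

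**Lemma 1.** *There are $r_0>0$ and a smooth family of loops $\beta_Z$, indexed by the operators $Z$ on $\mathfrak g_1$ with $\|Z\|<r_0$, such that $\mu(\beta_Z)=Z$ on $\mathfrak g_1$.*

*Proof.* The complexification of $\mathfrak g_1$ is simple. By Burnside's theorem, the operators $\operatorname{Ad}_g|_{\mathfrak g_1}$ with $g\in G_1$ span all operators on $\mathfrak g_1$. Their Haar mean is zero, so every nonzero linear functional is positive at one of them. By compactness of the unit sphere of functionals, finitely many $g$ suffice for this purpose.

Take a loop $\beta$ through these points. Put $a(\theta)=\operatorname{Ad}_{\beta(\theta)}|_{\mathfrak g_1}$ and

$$
\psi(Y)=\log\int_0^1e^{\langle Y,a(\theta)\rangle}d\theta .
$$

Every nonzero functional takes both signs on the curve $a$. Thus $\psi$ tends to infinity with $\|Y\|$, and its Hessian, which is a covariance of $a$, is positive definite.

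The inverse function theorem at the minimizer of $\psi$ gives a smooth solution $Y(Z)$ of $\nabla\psi(Y)=Z$ for small $Z$. Reparametrizing $\beta$ by $dt=e^{\langle Y,a(\theta)\rangle-\psi(Y)}d\theta$ gives a loop with mean $\nabla\psi(Y)=Z$. ∎

Let $\mathcal P_q$ be the space of $\mathfrak g_1$-valued polynomials of degree less than $q$. The norm of a polynomial is the sum of the norms of its coefficients.

**Lemma 2.** *For every $q\ge1$ there are $r\in(0,1/8]$ and a smooth family of loops $\gamma_{\epsilon,p}$, indexed by real $|\epsilon|\le r$ and $p\in\mathcal P_q$ with $\|p\|\le r$, such that for all complex $|s|\le r$,*

$$
H_{\gamma_{\epsilon,p}}(s)=\exp\big(s\,[\,p(s-\epsilon)+R\,]\big),\qquad\|R\|\le C|s-\epsilon|^q .
$$

*Moreover, $\ker\mu(\gamma_{0,0})=\mathbb Ru$.*

*Proof.* Let $\mathcal N$ be the group of Taylor expansions, modulo $s^{q+1}$, of curves in $G_1$ that equal $I$ at $s=0$. It is a connected nilpotent Lie group, and the logarithm identifies it with its Lie algebra $s\mathfrak g_1\oplus\dots\oplus s^q\mathfrak g_1$. This algebra is generated by $s\mathfrak g_1$, because $[\mathfrak g_1,\mathfrak g_1]=\mathfrak g_1$.

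By Chow's theorem, the images of the maps

$$
P_L:\mathfrak g_1^L\to\mathcal N,\qquad P_L(y)=\prod_{i=1}^L\exp(sy_i/L),\qquad L=1,2,\dots,
$$

cover $\mathcal N$. By Sard's theorem, one of them is a submersion at some point. Append the inverse factors in reverse order. After changing $L$ and rescaling the variables, we obtain a point $y^0$ at which $P_L$ is a submersion with value $I$. Rescaling $s$ is an automorphism of $\mathcal N$, so we may also assume that $\|y^0_i\|<r_0/2$ for all $i$.

We next realize these products by loops. Let $\Pi$ be the orthogonal projection of $\mathfrak g_1$ onto $\mathfrak g_1\cap u^\perp$, and choose $\kappa>0$ with $\|\kappa\Pi\|<r_0/2$. For $y$ near $y^0$, put

$$
Z_iv=\kappa\Pi v-\langle u,v\rangle y_i .
$$

Then $\log H_{\beta_{Z_i}}(s)=sy_i+\sum_{j\ge2}s^ja_j(y_i)$ with smooth coefficients $a_j$. Let $\Gamma_y$ consist of $\nu$ copies of $\beta_{Z_1}$, then $\nu$ copies of $\beta_{Z_2}$, and so on, each run in time $1/(L\nu)$. Its transition in $\mathcal N$ is

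$$
\prod_{i=1}^L\exp\Big(\frac{sy_i}{L}+\sum_{j=2}^q\nu^{1-j}\frac{s^j}{L^j}a_j(y_i)\Big).
$$

This expression is smooth in $(y,1/\nu)$ and equals $P_L(y)$ at $1/\nu=0$. By the implicit function theorem, for a large integer $\nu$ it is a submersion with value $I$ at some $y^1$ near $y^0$. Fix this $\nu$.

The function $s^{-1}\log H_{\Gamma_y}(s)$ is holomorphic and uniformly bounded on $|s|\le1/2$, and is $\mathfrak g_1$-valued for real $s$. Let $Q(\epsilon,y)\in\mathcal P_q$ be its Taylor polynomial in the variable $s-\epsilon$. We have shown that $Q(0,y^1)=0$ and that $Q(0,\cdot)$ is a submersion at $y^1$. Hence $Q(\epsilon,y)=p$ has a smooth solution $y(\epsilon,p)$ for small $(\epsilon,p)$, with $y(0,0)=y^1$.

Set $\gamma_{\epsilon,p}=\Gamma_{y(\epsilon,p)}$. Cauchy's estimates give the bound on $R$. The mean of $\gamma_{0,0}$ annihilates $u$, because $Q(0,y^1)=0$. It acts as multiplication by $\kappa$ on $\mathfrak g_1\cap u^\perp$ and as the identity on $\mathfrak g_1^\perp$. Its kernel is therefore $\mathbb Ru$. ∎

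Fix an integer $K\ge1$ and apply Lemma 2 with $q=K+3$. For $0<\tau\le r/4$ and $\sigma\in(2,3)$, the *block* $B(\tau,\sigma,p)$ is the piece of record in which $A_m$ runs through $\gamma_{\tau\sigma,p}$ in time $\tau$, and $\xi_m=A_m^{-1}\dot A_m$. For complex $s$ with $|\tau s|\le r$, its transition is

$$
H(s)=\exp\big(\tau s\,[\,p(\tau(s-\sigma))+R\,]\big),\qquad \|R\|\le C|\tau(s-\sigma)|^{K+3}. \tag{6}
$$

Let $c_1\ge3$ bound the speeds of all loops in Lemma 2. Call a record *admissible* if $A_m\in G_1$, $\xi_m\in\mathfrak g_1$ and $\|\xi_m\|\le c_1M$. A block starting at time $t$ is admissible whenever $\tau\ge1/M(t)$.

Consider consecutive blocks with starting times $t_i$, durations $\tau_i$ and transitions $H_i$. Let $s$ be real, and let $g$ be any solution of $\dot g=g(\xi_m-su)$ in $G$. By (5) and orthogonality,

$$
g(t_{i+1})=g(t_i)H_i(s),\qquad
\Big|\,\|g(t)-A_m(t)\|-\|g(t_i)-I\|\,\Big|\le|s|\tau_i\quad(t_i<t\le t_{i+1}). \tag{7}
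$$

A *hold* at $\sigma$ is a succession of blocks $B(1/M(t_i),\sigma,0)$. We use holds only at times $t\ge1$ with $1/M(t)\le r/4$. These include all large times, since $M\to\infty$. Each block of a hold satisfies

$$
\tau_i^3\le\int_{t_i}^{t_{i+1}}M(t-1)^{-2}dt. \tag{8}
$$

*Proof of Theorem 2(a).* Take $(A_m,\xi_m)=(I,0)$ until a late time $t_0$, followed by an infinite hold at $\sigma$. The pair $(A_m,0)$ explains this record. By (6), every block has $H_i(\sigma)=I$. By (7) and (8), the solution of $\dot g=g(\xi_m-\sigma u)$ with $g(t_0)=I$ satisfies $g-A_m\in L^2$. So $(g,\sigma u)$ also explains the record. ∎

### 4.2 Locking the estimate

Suppose from now on that an observer of order $m$ is complete, and take $K=m+1$. For a given record, let $g_s$ solve

$$
\dot g_s=g_s(\xi_m-su),\qquad g_s(0)=I.
$$

The *cost of $s$* on a time interval is the integral of $\|A_m-g_s\|^2$ over that interval. On bounded intervals it is continuous in $s$.

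**Lemma 3.** *There are an admissible record on some interval $[0,T]$, a nonempty open interval $U\subset(2,3)$, and $\eta>0$ with the following property. For every admissible extension to $[0,T']$ with $T'>T$, if some $s\in U$ has cost less than $\eta$ on $[T,T']$, then $\|\bar b(T')\|>1$.*

*Proof.* Suppose not. Start with any admissible record on $[0,1]$ and with $U=(2,3)$.

At step $k$, let the current record end at $T$. Since the property fails for $\eta=2^{-k}$, there are an extension to some $T'$ and a point $s_k\in U$ of cost less than $2^{-k}$ such that $\|\bar b(T')\|\le1$. Append the *rest interval*

$$
\xi_m=s_ku,\qquad A_m=g_{s_k}(T')\qquad\text{on }(T',T'+1].
$$

This adds nothing to the cost of $s_k$. Replace $U$ by an open interval about $s_k$, of length less than $2^{-k}$ and with closure in $U$, on which the cost over $[T,T'+1]$ is less than $2^{-k}$.

The intervals shrink to a point $s_*\in(2,3)$ of finite total cost. Thus $(g_{s_*},s_*u)$ explains the infinite record.

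Let $(g,v)$ be any explanation. On the $k$th rest interval, $g$ has constant velocity $s_ku-v$, and its $L^2$ distance from the constant matrix $A_m$ tends to zero as $k\to\infty$. By compactness of $G$, the curve $\exp(t(s_*u-v))$ is constant on $[0,1]$. Hence $v=s_*u$.

The record therefore determines $s_*u$, which has norm greater than $2$. But $\|\bar b\|\le1$ at arbitrarily late times, contradicting completeness. ∎

### 4.3 Proof of Theorem 2(b)

**Step 1: Focusing.** A record is *focused at $\sigma$* at time $t$ if $g_s(t)=I+O((s-\sigma)^K)$ as $s\to\sigma$.

Consider the group of Taylor expansions at $\sigma$, modulo $(s-\sigma)^K$, of curves in $G_1$. It is a connected Lie group. For fixed $\tau$, the map

$$
p\longmapsto\tau s\,p(\tau(s-\sigma))\bmod(s-\sigma)^K
$$

is an isomorphism from $\mathcal P_K$ onto its Lie algebra. The inverse is bounded uniformly for $\sigma\in(2,3)$. By (6), the transitions of the blocks $B(\tau,\sigma,p)$ fill a neighborhood of the identity in this group, whose size does not depend on $\sigma$. This has two consequences.

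- If the Taylor coefficients of $g_s(t)-I$ at $\sigma$ of orders below $K$ are small enough, depending on $\tau$, then one block of duration $\tau$ focuses the record at $\sigma$.
- Finitely many blocks always suffice, since every element of a connected Lie group is a finite product of elements of any neighborhood of the identity.

Take the record, $T$, $U$ and $\eta$ from Lemma 3, and choose $s_0\in U$. Extend the record while keeping $A_m=g_{s_0}$. First use $\xi_m=0$ until a time $t\ge1$ such that

$$
1/M(t)\le r/4,\qquad 200\int_{t-1}^\infty M^{-2}<\eta/3. \tag{9}
$$

Then use the velocity signals of finitely many blocks of duration $r/4$ to focus at $s_0$, ending at time $T_0$. The cost of $s_0$ on $[T,T_0]$ is zero. Hence the cost is less than $\eta/3$ on an open interval $U_0\subset U$ containing $s_0$.

**Step 2: Two records.** We continue with two records, called *true* and *decoy*, built in stages $k=0,1,\dots$. At the starting time $T_k$ of stage $k$, the observer has the same state on both records, and the decoy is focused at a point $s_k$ of an open interval $U_k$.

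Put $\lambda_k=1/M(T_k)$. Let $\rho\in(0,1/2)$ be small enough that $[s_k-\rho,s_k+\rho]\subset U_k$, and put $\Theta_k=\rho^{1-2K}$. We fix $\rho$ in Step 3. The stage consists of

$$
\text{hold},\quad\text{marker},\quad\text{hold},\quad\text{pair},\quad\text{hold},\quad\text{corrector}.
$$

Each hold is at $s_k$ and lasts between $\Theta_k$ and $\Theta_k+1$. The marker is the block $B(\lambda_k,s_k,p)$ with $p(x)=rx^Ku$. The corrector is a block of duration $\lambda_k$, chosen in Step 3. Only the pair differs between the two records.

To choose the pair, consider the observer state after the second hold and one further block $B(\lambda_k,s_k,p)$. It depends continuously on $p$ in the sphere $\{p\in\mathcal P_K:\|p\|=r\}$, which has dimension at least $m$. By the Borsuk–Ulam theorem, some $p$ and $-p$ give the same state. Use

$$
\begin{aligned}
\text{true:}&\quad B(\lambda_k,s_k,p),\ \ B(\lambda_k,s_k,p),\\
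\text{decoy:}&\quad B(\lambda_k,s_k,-p),\ \ B(\lambda_k,s_k,p).
\end{aligned}
$$

Both records are admissible. Their observer states agree from the middle of the pair to the end of the stage.

From now on, count the pair as one block of duration $2\lambda_k$, for which (7) still holds. The cubes of the durations of the marker, pair and corrector add up to $10\lambda_k^3$. The first hold block of the stage has duration $\lambda_k$. So (8) gives, over all blocks after $T_0$ and for all choices of $\rho$,

$$
\sum_i\tau_i^3\le11\int_{T_0-1}^\infty M^{-2}. \tag{10}
$$

**Step 3: Choice of $\rho$.** In this step, constants may depend on the preceding stages, but not on $\rho$ or $p$.

Let $s$ be complex with $|s-s_k|\le1$. By (6) and (10), the hold blocks of the stage satisfy

$$
\sum_i\|H_i(s)-I\|\le C|s-s_k|^K. \tag{11}
$$

The transition of the marker is $I+O(|s-s_k|^K)$. So is the transition of the decoy pair, because its two polynomial exponents are opposite. The decoy is focused at time $T_k$, and $g_s(T_k)$ is entire in $s$. Therefore, at the start of every block of the stage, the decoy satisfies

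$$
\|g_s(t_i)-I\|\le C|s-s_k|^K. \tag{12}
$$

The transition of the true pair is

$$
\exp\big(2\lambda_ks\,p(\lambda_k(s-s_k))\big)+O(|s-s_k|^K).
$$

The polynomial $x\mapsto p(\lambda_k\rho x)$ has norm at least $r(\lambda_k\rho)^{K-1}$. By equivalence of norms on $\mathcal P_K$, there is a real $s_{k+1}$ with

$$
|s_{k+1}-s_k|\le\rho,\qquad \|p(\lambda_k(s_{k+1}-s_k))\|\ge c\rho^{K-1}.
$$

The exponent above has norm at most $2r^2$, and $\|e^Y-I\|\ge\|Y\|/2$ for $\|Y\|\le1/2$. For small $\rho$, the true pair therefore satisfies

$$
\|H(s_{k+1})-I\|\ge c\rho^{K-1}. \tag{13}
$$

Consider the marker or the true pair of stage $k$, with transition $H$. We say that it *exposes* a real number $s$ if $\delta=\|H(s)-I\|$ satisfies

$$
\Theta_k\delta^2>1,\qquad \sum_{\text{hold blocks of stage }k}\|H_i(s)-I\|<\delta/4. \tag{14}
$$

Fix $\rho$ so small that the following four conditions hold.

1. The true pair exposes $s_{k+1}$. Indeed, (13) gives $\Theta_k\delta^2\ge c/\rho$, while the sum in (11) is $O(\rho^K)$.

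2. One block of duration $\lambda_k$ focuses the decoy at $s_{k+1}$ after the third hold. Indeed, (12) and Cauchy's estimates on $|s-s_{k+1}|\le\rho$ show that the Taylor coefficient of $g_s-I$ of order $j<K$ is $O(\rho^{K-j})$, so Step 1 applies. This block is the corrector in both records.

3. At $s=s_{k+1}$, the decoy satisfies
$$
2\sum_{\text{stage }k}\tau_i\|g_s(t_i)-I\|^2<2^{-k}\eta/6 .
$$
Indeed, by (12), the left side is $O(\Theta_k\rho^{2K})=O(\rho)$.

4. $\Theta_k\ge\lambda_k^{-2K-3}$.

With the stage now fixed, conditions 1 and 3 are open conditions on $s$. Choose an open interval $U_{k+1}\ni s_{k+1}$ on which they hold, of length less than $2^{-k}$ and with closure in $U_k$.

This completes the induction. The intervals shrink to a point $s_*\in U$. Also $s_k\to s_*$, $T_k\to\infty$ and $\lambda_k\to0$.

**Step 4: The estimate does not tend to zero.** By (7), (9), (10) and condition 3, the cost of $s_*$ in the decoy on $[T,\infty)$ is less than

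$$
\frac\eta3+2\sum_i\tau_i\|g_{s_*}(t_i)-I\|^2+18\sum_i\tau_i^3<\eta .
$$

Lemma 3 gives $\|\bar b(T_k)\|>1$ on the decoy for every $k\ge1$. At these times the two records have the same observer state and the same measurements. Hence

$$
\|\bar b(T_k)\|>1\quad\text{on the true record, for all }k\ge1. \tag{15}
$$

**Step 5: The true record determines the bias zero.** After $T_0$ we have $\dot A_m=A_m\xi_m$. Extending this solution backwards gives an explanation with bias $0$ and no noise after $T_0$. Let $(g,v)$ be any explanation. We show that $v=0$.

For $t>T_0$, the matrix $X=gA_m^{-1}$ satisfies $\dot X=-X\operatorname{Ad}_{A_m}v$. It is Lipschitz and $X-I\in L^2$, so $X\to I$. Consequently,

$$
\int_t^{t+1}\operatorname{Ad}_{A_m}v\longrightarrow0 .
$$

Along unit intervals inside the holds, this integral tends to $\mu(\gamma_{0,0})v$, because the block durations and the parameters $\epsilon=\tau_is_k$ tend to zero. Lemma 2 now gives $v=su$ for some real $s$.

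By (7) and (10),

$$
\sum_i\tau_i\|g(t_i)-I\|^2<\infty. \tag{16}
$$

Suppose that a block exposes $s$. The values of $g$ at its two ends are at distance $\delta$, so one of them is at distance at least $\delta/2$ from $I$. By (14), $\|g(t_i)-I\|\ge\delta/4$ throughout the hold adjacent to that end. This hold contributes more than $1/16$ to (16). Hence only finitely many blocks expose $s$.

Every true pair exposes $s_*$, so $s\ne s_*$. Suppose that also $s\ne0$. For large $k$, equation (6) applies at $s$ and shows that the marker has $\delta\ge c\lambda_k^{K+1}$, where constants now depend on $s$ but not on $k$. Condition 4 gives $\Theta_k\delta^2\to\infty$. The hold blocks of stage $k$ have $\tau_i\le\lambda_k$, so

$$
\sum_i\|H_i(s)-I\|\le C\sum_i\tau_i^{K+4}\le C\lambda_k^{K+1}\sum_{\text{stage }k}\tau_i^3=o(\lambda_k^{K+1}).
$$

Thus every late marker exposes $s$, which is impossible. Hence $s=0$.

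The true record determines the bias $0$, so completeness requires $\bar b(t)\to0$. This contradicts (15). ∎

**Remark.** The proof uses only that the observer state, together with the time, determines its future response, and that it depends continuously on smooth families of inputs. It therefore also covers continuous observers on finite dimensional manifolds, by embedding them in Euclidean space. It does not cover randomized observers or discontinuous resets. Theorem 2(b) also uses the exact velocity measurement in (1). Admitting velocity noise can reduce the set of records that determine the bias, and so changes what completeness requires.

## 5 Example

We illustrate the threshold on the rigid body. Let $\hat x$ be the matrix with $\hat xy=x\times y$, and take $F=I$.

On $\mathrm{SO}(3)$, the ambiguity in Theorem 2(a) already occurs for a spin about one axis. Take

$$
\xi_m=M\hat e_3,\qquad A_m(t)=\exp\Big(\hat e_3\int_0^t\sqrt{M^2+1}\Big).
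$$

Let $g_\pm$ have velocity $M\hat e_3\pm\hat e_1$, and put $\phi=\arctan(1/M)$. The matrices $Q_\pm=g_\pm\exp(\pm\phi\hat e_2)$ have velocity $\sqrt{M^2+1}\,\hat e_3\pm\dot\phi\hat e_2$. Hence $Q_\pm A_m^{-1}$ moves at speed $\sqrt2|\dot\phi|$.

If $\int M^{-2}<\infty$, then $\phi$ decreases to zero, and we can choose $g_\pm(0)$ so that $Q_\pm A_m^{-1}\to I$. It follows that

$$
\|g_\pm-A_m\|\le2\sqrt2\,\phi\le2\sqrt2/M\in L^2 .
$$

Both biases $\hat e_1$ and $-\hat e_1$ therefore explain this record.

The lower bound also extends to the group used as the example in [4].

**Corollary 1.** *On $\mathrm{SE}(3)$, a complete observer of finite order exists if and only if $\int_0^\infty M^{-2}=\infty$.*

*Proof.* Sufficiency is Theorem 1. For necessity, run the construction of Section 4 on $\mathrm{SO}(3)$, with zero measured position and zero measured linear velocity. Completeness was applied only to the infinite record in Lemma 3 and to the true record. We check that both also determine the bias in $\mathfrak{se}(3)$.

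The rotational part $R$ of an explanation is an explanation on $\mathrm{SO}(3)$, so the angular bias is determined. Identify $\mathbb R^3$ with $\mathfrak{so}(3)$. The position $\zeta$ belongs to $L^2$ and satisfies $\dot\zeta=-\operatorname{Ad}_Rw$, where $w$ is the linear velocity bias. Since $\zeta$ is Lipschitz, $\zeta\to0$.

In Lemma 3, the variation of $R$ over the rest intervals tends to zero. This forces $w=0$.

On the true record, $RA_m^{-1}$ is constant after $T_0$ and $R-A_m\in L^2$, so $R=A_m$ there. As in Step 5, the holds force $w=\alpha u$ for some real $\alpha$. A block then changes $\zeta$ by $\alpha H'(0)$, and (10) gives $\sum_i\tau_i\|\zeta(t_i)\|^2<\infty$.

By (6), a late marker has $\|H'(0)\|\ge c\lambda_k^{K+1}$. The sum of $\|H_i'(0)\|$ over the holds of its stage is $o(\lambda_k^{K+1})$. If $\alpha\ne0$, one of the two adjacent holds contributes at least $c\alpha^2\Theta_k\lambda_k^{2K+2}$ to the convergent sum. This tends to infinity by condition 4. Hence $w=0$. ∎

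## 6 Conclusion

Under bounded finite energy noise in the state measurement, the velocity bound of [4] can be replaced by any known nondecreasing envelope $M$ with $\int M^{-2}=\infty$, without adding a state to the observer. On compact connected nonabelian groups and on $\mathrm{SE}(3)$, this is the exact limit. For any envelope with a finite integral, every continuous finite dimensional observer fails on some record that determines the bias. A natural next question is which other noncompact groups have the same threshold.
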